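# Linear-Time Decodable Block Updates for MAP Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual LP methods for MAP inference are most useful when the MAP assignment can be read off the reparameterization they return. Sontag and Jaakkola (2009) showed that such a locally decodable solution can be built in linear time on a tree. We determine how far this result extends. We give an explicit linear-time update for blocks that contain a cycle. We then obtain linear time for arbitrary potentials whenever each path of the block meets a bounded number of *forks*, the nodes of degree at least three that remain after pendant trees are removed. The updates solve the pairwise LP dual exactly, whether or not it is tight, and are locally decodable whenever any optimal solution is. Finally, for four or more labels, we prove that the condition on forks is best possible: in every minor-closed class that violates it, writing down a locally decodable solution can take a quadratic number of bits.

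## 1 Introduction

A standard way to find the most likely (MAP) assignment of a graphical model is to minimize the dual of its pairwise LP relaxation by block coordinate descent. Each step reparameterizes the potentials on a subgraph. The best outcome is an optimal solution in which every term has a single maximizer, since it both displays the MAP assignment and certifies it.

Sontag & Jaakkola (2009, Theorem 6.5) proved that such a *locally decodable* solution exists when the LP is tight and has a unique optimum. They also proved that on a tree with a unique MAP assignment, their linear-time block update finds one. They suggested that cycles should have efficient updates too, and asked for algorithms with a decodability guarantee on general graphs.

Later work has refined the tree updates (Tourani *et al.*, 2020). Several local methods are now known to converge (Voráček & Werner, 2024), although their fixed points need not be optimal (Werner, 2007). Smoothed methods recover the MAP assignment at a rate that depends on the potentials (Lee *et al.*, 2020). General LP algorithms find a decodable solution in polynomial time, and on arbitrary graphs the relaxation is as hard as linear programming (Průša & Werner, 2015). The closest results concern structured LPs. For bounded treewidth, Dong *et al.* (2021) reach accuracy $\epsilon$ in $\tilde O(n\log(1/\epsilon))$ operations. For bounded treedepth, Cslovjecsek *et al.* (2021) obtain an exact optimum in $n\log^{O(1)}n$ operations. The junction tree algorithm does not address the question, since it does not return a solution of the pairwise dual.

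In this paper we extend the tree theorem, with its linear running time and with no assumption of tightness or uniqueness. For $k$ labels, a block with one cycle takes $O(nk^3)$ operations. For fixed $k$, linear time is possible on all graphs with a bounded number of forks per path. These graphs can have arbitrarily many cycles and unbounded treedepth. For binary or supermodular potentials, bounded treewidth is enough.

One might expect bounded treewidth to be enough for all potentials. We show that it is not, even for outerplanar graphs. The upper and lower bounds together characterize, for every $k\ge4$, the minor-closed classes on which locally decodable solutions can be found in linear time (Theorem 6.3).

## 2 MAP and its LP Relaxation

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Disconnected graphs are treated one component at a time. Each variable takes a label in $\{0,\dots,k-1\}$, with $k\ge2$. A *factor* $\alpha$ is a node or an edge, and the MAP problem is to maximize $\sum_\alpha\theta_\alpha(x_\alpha)$.

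The pairwise LP maximizes $\theta\cdot\mu$ over the local polytope $M_L$. This is the set of families of distributions $\mu_\alpha$ in which each $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. The LP is *tight* if its value is the MAP value. Its dual minimizes $J(f)=\sum_\alpha\max f_\alpha$ over the set $F_L(\theta)$ of reparameterizations

$$f_i=\theta_i+\sum_{j\in N(i)}\delta_{ji},\qquad f_{ij}(x_i,x_j)=\theta_{ij}(x_i,x_j)-\delta_{ji}(x_i)-\delta_{ij}(x_j).\tag{1}$$

For all $f\in F_L(\theta)$ and $\mu\in M_L$, the messages cancel and give

$$J(f)-\theta\cdot\mu=\sum_\alpha\sum_{x_\alpha}\mu_\alpha(x_\alpha)\big[\max f_\alpha-f_\alpha(x_\alpha)\big].\tag{2}$$

A block update solves this same dual on a subgraph, with the current terms as potentials. We therefore take $G$ to be the block.

**Definition 2.1.** *A solution $f\in F_L(\theta)$ is* node locally decodable *to $\mathbf x^*$ if $x_i^*$ is the only maximizer of $f_i$ for every node $i$.* Edge local decodability *is defined likewise. We call $f$* sharp *if some $\mu\in M_L$ satisfies $\arg\max f_\alpha=\operatorname{supp}\mu_\alpha$ for every factor $\alpha$.*

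Sharpness is strict complementarity, and it is the property that all of our updates achieve.

**Lemma 2.2.** *A sharp $f$ is optimal, and $\arg\max f_\alpha$ is the union of $\operatorname{supp}\mu_\alpha$ over all optimal $\mu$. It is both node and edge locally decodable if the LP is tight with a unique solution, and in particular if any dual optimum is node or edge locally decodable.*

*Proof.* By Eq. (2), $f$ and its witness $\mu$ have equal values, so both are optimal. By Eq. (2) again, every optimal primal solution is supported on the maximizers of $f$. If the LP is tight with a unique solution, that solution is integral, so each set of maximizers is a singleton. Finally, if some dual optimum is locally decodable to $\mathbf x^*$, then Eq. (2) forces every primal optimum to equal $\mathbf x^*$. □

We count arithmetic operations and comparisons on real numbers, and say so explicitly when we bound bit lengths.

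## 3 Cycle Block Updates

A *splitting* of $G$ replaces some nodes by several copies and attaches each edge to one copy of each endpoint, so that the result is a forest. The node potentials of the copies of $i$ must sum to $\theta_i$. This is the usual device of dual decomposition (Wainwright *et al.*, 2005).

We call a splitting *balanced* if each of its trees has a distribution whose support is exactly the set of MAP assignments of that tree, and under these distributions all copies of a node have the same marginal. If $G$ is a tree, the splitting that changes nothing is balanced.

Figure 1 turns a splitting into a dual solution. Step 1 is the max-product tree update of Sontag & Jaakkola (2009), and Step 3 is a damped form of their Proposition 5.1.

> 1. On each tree, compute the unnormalized log-domain max-product messages $m_{j\to i}$ and max-marginals $M_i,M_{ij}$. Let $W_{ji}$ be the fraction of the tree's nodes on $j$'s side of the edge $ij$. Set $\delta_{ji}=m_{j\to i}-W_{ji}M_i$.
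> 2. Let $\psi\in F_L(\theta)$ be the reparameterization of $G$ defined by these messages.
> 3. Return $f_i=\psi_i/2$ and $f_{ij}=\psi_{ij}+\dfrac{\psi_i}{2|N(i)|}+\dfrac{\psi_j}{2|N(j)|}$.
>
> Figure 1: **Split and Merge Update.**

**Proposition 3.1.** *Given a balanced splitting, Figure 1 returns a sharp solution in $O(|E|k^2)$ operations.*

*Proof.* On a tree $T$, the max-marginal $M_i$ is the node potential plus $\sum_jm_{j\to i}$, and $M_{ij}=\theta_{ij}+M_i-m_{j\to i}+M_j-m_{i\to j}$. Also $W_{ij}+W_{ji}=1$ and $\sum_jW_{ji}=1-1/|T|$. Hence $\psi_i$ is the sum, over the copies $i'$ of $i$, of $M_{i'}$ divided by the size of its tree. For the copies joined by an edge,

$$\psi_{ij}=M_{ij}-W_{ij}M_i-W_{ji}M_j\le0.$$

Step 3 only changes the messages, so $f\in F_L(\theta)$.

The distributions that witness balance define a point $\mu\in M_L$. For every copy $i'$ of $i$ we have $\arg\max M_{i'}=\operatorname{supp}\mu_i$. Thus $\arg\max f_i=\operatorname{supp}\mu_i$.

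On $\operatorname{supp}\mu_{ij}$ we have $\psi_{ij}=0$, and all three summands of $f_{ij}$ are maximal. The maximizers of $f_{ij}$ are therefore the pairs that maximize all three. At such a pair, $M_i$ and $M_j$ equal the MAP value of the tree and $\psi_{ij}=0$. So $M_{ij}$ equals that value too, and the pair lies in $\operatorname{supp}\mu_{ij}$. □

When $G$ has one cycle, a balanced splitting has an explicit formula, shown in Figure 2. Step 2 uses the algorithms of Karp (1978) and Floyd–Warshall. The averaging in Step 3 is the strict visualization scaling of max algebra (Sergeev *et al.*, 2009).

> 1. Choose an edge $uv$ on the cycle, and attach it to a new copy $v'$ instead of $v$. Let $C(a,b)$ be the best value on the resulting tree with $x_v=a$ and $x_{v'}=b$.
> 2. View $C$ as arc weights on the complete digraph of labels, with loops. Compute the maximum mean weight $\lambda$ of a directed cycle. Compute the maximum weight $D(a,b)$ of a possibly empty walk from $a$ to $b$ under the weights $C-\lambda$.
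> 3. Set $\phi(b)=\frac1k\sum_cD(c,b)$. Give $v$ the potential $\theta_v+\phi$ and $v'$ the potential $-\phi$.
> 4. Apply Figure 1.
>
> Figure 2: **Cycle Block Update.**

**Proposition 3.2.** *If $G$ has exactly one cycle, Figure 2 returns a sharp solution in $O(nk^3)$ operations.*

*Proof.* Step 1 is $k$ runs of max-product, and Step 2 takes $O(k^3)$ operations. After Step 3, the best value with $x_v=a$ and $x_{v'}=b$ is

$$C(a,b)+\phi(a)-\phi(b)=\lambda+\frac1k\sum_c\big[D(c,a)+C(a,b)-\lambda-D(c,b)\big]\le\lambda,$$

because every bracket is nonpositive.

Call an arc *critical* if it lies on a directed cycle of mean $\lambda$. Summing around such a cycle shows that equality holds on critical arcs. Conversely, if equality holds, the bracket with $c=b$ vanishes. Then $(a,b)$ lies on a closed walk of weight zero under $C-\lambda$. This walk decomposes into cycles of weight zero, so $(a,b)$ is critical.

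Now draw a cycle of mean $\lambda$ uniformly, then an arc $(a,b)$ of it uniformly, and then a best completion of $x_v=a$, $x_{v'}=b$ uniformly. The support is exactly the set of MAP assignments of the tree, and $x_v$ and $x_{v'}$ have the same marginal. The splitting is balanced, and Proposition 3.1 applies. □

## 4 Block Updates on Tree Decompositions

With many cycles, we pass polyhedra instead of vectors along a tree decomposition. This resembles the use of mimicking networks for flows by Hagerup *et al.* (1998). The following condition will keep the polyhedra small.

**Definition 4.1.** *A model is $\Delta$-integral if, on every connected subgraph with the given edge potentials and arbitrary node potentials, the LP has an optimum in which each node marginal is an integer vector divided by a positive integer at most $\Delta$.*

Binary models are 2-integral (Padberg, 1989). Models whose edge potentials are supermodular for some ordering of the labels are 1-integral (see Werner, 2007).

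We first rewrite the dual. A vector $y\in\mathbb R^{V\times k}$ has one block $y_i\in\mathbb R^k$ per node. Let $P_\alpha$ be the set of vectors that vanish outside the blocks of $\alpha$ and satisfy

$$\sum_{i\in\alpha}y_i(x_i)\ge\theta_\alpha(x_\alpha)\quad\text{for all }x_\alpha.$$

Fix a root node $\rho$, and let $\mathbf 1_\rho$ be one on the block of $\rho$ and zero elsewhere. Consider

$$\min\ \lambda\quad\text{subject to}\quad y^\alpha\in P_\alpha\ \text{for all }\alpha,\qquad\sum_\alpha y^\alpha=\lambda\mathbf 1_\rho.\tag{3}$$

Write $\lambda^*$ for the optimal value and $Z$ for the set of optimal families $(y^\alpha)$.

**Lemma 4.2.** *The value $\lambda^*$ is that of the pairwise LP. If $(y^\alpha)$ is in the relative interior of $Z$, the messages $\delta_{ji}=y_i^{ij}$ give a sharp solution. This also holds with parallel edges, each having its own marginal and messages.*

*Proof.* Give the inequalities of $P_\alpha$ multipliers $\mu_\alpha\ge0$. The LP dual of (3) maximizes $\theta\cdot\mu$ subject to agreement of the marginals at every node and total mass one at $\rho$. Since the graph is connected, this is the pairwise LP.

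By the theorem of Goldman & Tucker (1956), some optimal $\mu$ is positive on exactly the inequalities that are tight throughout $Z$. A relative interior point is tight on exactly these inequalities. In Eq. (1), $f_{ij}$ is minus the slack of $P_{ij}$, and $f_i$ is minus the slack of $P_i$, plus $\lambda^*$ if $i=\rho$. Each $\mu_\alpha$ has nonempty support, so $\arg\max f_\alpha=\operatorname{supp}\mu_\alpha$. □

Let $X$ be a set of factors. A node touched by $X$ is a *boundary* node if it is $\rho$ or is also touched by a factor outside $X$. Otherwise it is *interior*. Define the *region*

$$R_X=\Big\{y\in\sum_{\alpha\in X}P_\alpha\ :\ y_i=0\text{ for all interior nodes }i\Big\},$$

where the sum is a Minkowski sum. We regard $R_X$ as a polyhedron in the boundary blocks. If $X$ is the disjoint union of $X'$ and $X''$, then $R_X$ is obtained from $R_{X'}+R_{X''}$ by requiring the newly interior blocks to vanish.

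**Lemma 4.3.** *In a $\Delta$-integral model, a region with boundary $U$ is full-dimensional, and its facets have integer normals with entries in $[0,\Delta^{|U|}]$.*

*Proof.* By Farkas' lemma, $y\in R_X$ if and only if

$$\sum_{i\in U}\nu_i\cdot y_i\ \ge\ \sum_{\alpha\in X}\theta_\alpha\cdot\mu_\alpha$$

for all nonnegative $(\mu_\alpha)_{\alpha\in X}$ that have a common marginal $\nu_i$ at each touched node. The condition separates over the connected components of $X$, and on each component we may normalize the mass to one.

For a given $y$, checking one component is then a pairwise LP on a connected subgraph, with the given edge potentials and modified node potentials. By Definition 4.1, it suffices to test solutions whose node marginals have denominators at most $\Delta$. Clearing denominators gives the stated normals. Each component touches $U$, because $G$ is connected, so the normals are nonzero. They are also nonnegative, so $R_X$ contains all sufficiently large vectors and is full-dimensional. □

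For fixed treewidth $w$, a rooted binary tree decomposition with $O(n)$ bags, width at most $3w+2$ and depth $O(\log n)$ can be found in linear time (Bodlaender, 1996; Bodlaender & Hagerup, 1998). Assign each factor to a bag containing it. Working upward, merge the factors of each bag and the sets coming from its children, two at a time. This gives a binary hierarchy of $O(n)$ sets of factors, of depth $O(\log n)$. Each boundary lies in a bag together with $\rho$, and so has at most $3w+4$ nodes.

> 1. *Collect.* From the leaves up, compute the facets of every $R_X$ by Fourier–Motzkin elimination and removal of redundant inequalities. Scale the normals to primitive integer vectors.
> 2. At the top, find the least $\lambda^*$ with $\lambda^*\mathbf 1_\rho$ in the region, and take this vector as the target.
> 3. *Distribute.* At a set $X$ with parts $X',X''$ and target $y$, choose $(y',y'')$ in the relative interior of
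> $$\{(y',y'')\in R_{X'}\times R_{X''}:y'+y''=y\},$$
> and pass $y'$ and $y''$ down as targets.
> 4. Let $y^\alpha$ be the target at the leaf $\alpha$, and return the messages $\delta_{ji}=y^{ij}_i$.
>
> Figure 3: **Polyhedral Block Update.**

**Proposition 4.4.** *Fix $k$ and $w$. On a $\Delta$-integral model of treewidth at most $w$, Figure 3 returns a sharp solution in $O(\Delta^cn)$ operations, where $c$ depends only on $k$ and $w$. If $\Delta$ is also fixed and the potentials are $B$-bit integers, all numbers used have $O(B+\log n)$ bits.*

*Proof.* **Correctness.** Let $Z_X(y)$ be the set of families $(y^\alpha)_{\alpha\in X}$ with $y^\alpha\in P_\alpha$ and sum $y$. We show by induction that the family produced below $X$ is in the relative interior of $Z_X(y)$. At a leaf this set is a point. Otherwise, map each family to the sums of its two parts. The image of $Z_X(y)$ is the polyhedron in Step 3, and the fiber over $(y',y'')$ is $Z_{X'}(y')\times Z_{X''}(y'')$.

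A point of a convex set lies in its relative interior if its image under a linear map is in the relative interior of the image, and the point is in the relative interior of its fiber (Rockafellar, 1970, Theorem 6.8). This completes the induction. At the top, $Z_X(y)=Z$, so Lemma 4.2 applies.

**Operations.** By Lemma 4.3, each step involves a bounded number of variables and $\Delta^{O(1)}$ inequalities. Elimination and redundancy tests then take $\Delta^{O(1)}$ operations.

In Step 3, write the polyhedron as $Q=\{z:Az\ge b\}$. For each maximal linearly independent set $I$ of rows, compute the minimum-norm solution of $A_Iz=b_I$. Average those solutions that lie in $Q$. Then add an integer vector, chosen from $A$ alone, in the relative interior of the cone $\{z:Az\ge0\}$. The averaged points meet every minimal face of $Q$, so their convex hull plus this cone is $Q$. Every inequality that is slack somewhere on $Q$ is thus slack at the chosen point. This also takes $\Delta^{O(1)}$ operations.

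**Bit lengths.** For fixed $k,w,\Delta$, only finitely many matrices occur. Each step therefore applies to its inputs one of finitely many rational affine maps. One level of the hierarchy multiplies a common denominator, and a bound on all magnitudes, by at most a constant. There are $O(\log n)$ levels in each direction, so the total factor is $n^{O(1)}$. □

## 5 Forks

We now give a condition on the graph alone that bounds both the treewidth and $\Delta$.

**Definition 5.1.** *The* core *of $G$ is what remains after repeatedly deleting nodes of degree at most one. A* fork *is a node of degree at least three in the core. The* fork depth *$p(G)$ is the largest number of forks on a path of $G$.*

A connected graph has fork depth zero exactly when it has at most one cycle. The complete bipartite graph $K_{s,m}$ has fork depth at most $2s+1$, however large $m$ is. Subdividing edges and attaching trees leave the fork depth unchanged, and passing to a subgraph cannot increase it.

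Suppose that $G$ has a cycle. Let $S$ consist of the forks, together with one further node on each cycle of the core that contains exactly one fork. If the core is itself a cycle, let $S$ consist of two of its nodes. The set $S$ cuts the core into paths with distinct ends, which we call *threads*. The *kernel* $K$ is the multigraph on $S$ with one edge per thread.

A node of $S$ that is not a fork has only one neighbor in $K$. Hence every path of $K$ has at most $p+2$ nodes, where $p=p(G)$. In a depth-first search tree of $K$, from any root, each edge joins a node to an ancestor, and each root-to-leaf path has at most $p+2$ nodes. It follows that $K$, and hence $G$, has treewidth at most $p+2$.

Split $G$ into the following trees.

- For each thread $e$, the tree $T_e$ consists of the thread, with private copies of its ends, and the trees hanging from its inner nodes.
- For each $i\in S$, the tree $T_i$ consists of a copy of $i$, carrying $\theta_i$, and the trees hanging from $i$.

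Let $C_e(a,b)$ and $C_i(a)$ be the best values of these trees given their labels on $S$. They take $O(|E|k^3)$ operations to compute, and define a model on $K$.

Locally consistent marginals on a tree come from a distribution. So $G$ and $K$ have the same LP value. An optimum for $G$ restricts to an optimum for $K$, and an optimum for $K$ extends to one for $G$ by completing the labels optimally in each tree.

**Proposition 5.2.** *On any connected graph, a sharp solution can be found in $O(|E|k^3)+\operatorname{poly}(r,k)$ operations, where $r=|E|-n+1$.*

*Proof.* For $r=0$ use Proposition 3.1. Otherwise $K$ has $O(r)$ nodes and edges, since the core has at most $2(r-1)$ forks. An LP whose matrix has entries in $\{0,\pm1\}$ can be solved in a number of operations polynomial in its dimensions (Tardos, 1986; Vavasis & Ye, 1996, for real data). Solve (3) for $K$. Then maximize each slack over $Z$, capped at one, and average the results. This gives a relative interior point of $Z$, and hence sharp messages $\delta_{e,i}$ for $K$, with a witness $\mu$.

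Give the copy of $i$ in $T_e$ the potential $-\delta_{e,i}$, and add $\sum_e\delta_{e,i}$ to the copy in $T_i$. The best value of each tree, given its labels on $S$, is now the corresponding term of the sharp solution for $K$. Drawing these labels from $\mu$ and completing them uniformly among best completions shows that the splitting is balanced. Apply Proposition 3.1. □

When $r$ is unbounded, we need to control Minkowski sums of arbitrarily many regions. Say that a polyhedron has *height* $H$ if it can be described by inequalities $g\cdot y\ge b$ with $g$ integral and $\|g\|_\infty\le H$. The next bound does not depend on the number of summands. A similar independence underlies the theory of multistage stochastic programs (Aschenbrenner & Hemmecke, 2007; Cslovjecsek *et al.*, 2021).

**Lemma 5.3.** *A Minkowski sum of nonempty polyhedra $Q_1,\dots,Q_m\subseteq\mathbb R^d$ of height $H\ge1$ has height $(dH)^{2d^2}$.*

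*Proof.* Let $\Gamma$ be the set of integer vectors with $\|g\|_\infty\le H$, and consider the arrangement of all linear hyperplanes spanned by vectors of $\Gamma$. Since $\Gamma$ contains the unit vectors, the closed cells of the arrangement, of all dimensions, are pointed cones. For the same reason, every cone generated by a subset of $\Gamma$ is an intersection of halfspaces of the arrangement.

Put $h_l(g)=\inf_{y\in Q_l}g\cdot y$. The sum is described by the inequalities $g\cdot y\ge\sum_lh_l(g)$, over all $g$ for which the right side is finite. Fix such a $g$, and let $F$ be the smallest closed cell containing it.

For each $l$, let $y_l$ attain $h_l(g)$. The cone generated by the normals tight at $y_l$ contains $g$, and therefore contains $F$. So $h_l(g')=g'\cdot y_l$ for all $g'\in F$. Thus $\sum_lh_l$ is linear on $F$, and the inequality for $g$ follows from those for the extreme rays of $F$.

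By Cramer's rule, the hyperplanes have integer normals with entries at most $(dH)^d$ in absolute value. The rays then have integer generators with entries at most $(d(dH)^d)^d\le(dH)^{2d^2}$. □

**Proposition 5.4.** *Every model with $k$ labels on a graph of fork depth at most $p$ is $\Delta$-integral, for some $\Delta$ that depends only on $k$ and $p$.*

*Proof.* Fork depth does not increase on subgraphs, so it suffices to bound the denominators of the node marginals at a vertex $\mu$ of $M_L$. Trees have integral vertices, so assume that $G$ has a cycle. Choose potentials for which $\mu$ is the unique optimum.

Take any $\rho\in S$ and a depth-first search tree of $K$ rooted at $\rho$. Assign each node factor to its node, and each edge to its lower end. Let $X_i$ be the set of factors assigned to the subtree of $i$. For the model on $K$, the region $R_{X_i}$ is the Minkowski sum of the $P_\alpha$ assigned to $i$ and the regions of the children of $i$, restricted to $y_i=0$ unless $i=\rho$.

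All these summands are nonempty, since (3) is feasible. They lie in the blocks of the path from $\rho$ to $i$, a space of dimension at most $d=k(p+2)$. Each $P_\alpha$ has height one, and setting a block to zero does not increase height. Applying Lemma 5.3 at each of at most $p+2$ levels shows that the top region has height $H$, where

$$\log H\le(3d^2)^{p+2}\log d.$$

The top region lies in $\mathbb R^k$ and is closed upward. It is therefore described by inequalities $g\cdot y\ge b_g$ with nonzero $g\in\{0,\dots,H\}^k$. Adding a vector $\varepsilon$ to $\theta_\rho$ translates this region by $\varepsilon$, so the LP value becomes

$$\max_g\ \frac{b_g+g\cdot\varepsilon}{\|g\|_1}.$$

Since $\mu$ is the unique optimum, for all small $\varepsilon$ this value also equals $\lambda^*+\mu_\rho\cdot\varepsilon$. Hence $\mu_\rho=g/\|g\|_1$ for some such $g$. As $\rho$ was arbitrary, each $\mu_i$ with $i\in S$ has a denominator $q_i\le kH$.

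With these marginals fixed, the best marginal on a kernel edge $ij$ solves a transportation problem, which has an optimum in multiples of $1/(q_iq_j)$. Complete each label or pair of labels by one fixed best assignment of its tree. The result is optimal for $G$, so it equals $\mu$. We can take $\Delta=(kH)^2$. □

## 6 Decodability

It remains to see what happens when the fork depth is large. A *fan* of order $t$ is a path on $2t$ nodes together with a hub adjacent to all of them. A *triangle chain* of order $t$ is a sequence of $t$ disjoint triangles, with one edge joining each triangle to the next. Both graphs are outerplanar.

**Lemma 6.1.** *If $t\ge2$ and $p(G)\ge4t^2$, then $G$ has a fan or a triangle chain of order $t$ as a minor.*

*Proof.* Take a path $P$ that contains $p=p(G)$ forks and begins and ends at forks. It lies in the core, and we discard everything outside the core.

A *bridge* is either an edge outside $P$ joining two nodes of $P$, or a component of the graph minus the nodes of $P$ together with its edges to $P$. Its *feet* are the nodes of $P$ that it meets. Its *span* is the shortest subpath of $P$ containing its feet. Every inner fork of $P$ is a foot, so there are at least $p-2$ feet.

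A bridge together with its span contains a cycle. This is clear if it has two feet. If it has only one, it follows because every other node of the bridge has degree at least two.

Suppose that $t$ bridges have disjoint spans. Extend these spans to a partition of $P$ into subpaths, and add each bridge to its subpath. We get $t$ disjoint connected subgraphs, each containing a cycle, with consecutive ones adjacent. Contracting each to a triangle gives a triangle chain.

Otherwise, since the spans are intervals, at most $t-1$ nodes of $P$ meet all of them. For one such node $z$, the bridges whose spans contain $z$ have at least $(p-2)/(t-1)>4t$ feet in total. At least $2t$ of these feet lie strictly on one side of $z$, say the left. Each of these bridges also has a foot at $z$ or to its right. We can therefore contract $z$, the part of $P$ to its right, and the components of these bridges into a single hub. Contracting the left part of $P$ to $2t$ nodes, each containing a foot, gives a fan. □

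On both graphs we can force marginals to halve repeatedly. Such arithmetic in the local polytope goes back to Průša & Werner (2015). Here we need it on these two specific graphs, and in a model whose LP optimum is unique and integral.

**Proposition 6.2.** *Let $k\ge4$, and let $G$ be a fan or a triangle chain of order $t$. There are potentials with values in $\{0,-1\}$ for which the all-zero assignment is the unique LP optimum, and for which every optimal $f\in F_L(\theta)$ satisfies*

$$0\le f_{v_j}(0)-f_{v_j}(1)\le2^{j-t},\qquad0\le f_{e_j}(0,0)-f_{e_j}(1,1)\le2^{j-t}\tag{4}$$

*for certain distinct nodes $v_1,\dots,v_t$ and distinct edges $e_1,\dots,e_t$.*

*Proof.* We use three kinds of edge potential, each equal to $0$ on the pairs described and $-1$ elsewhere.

- A *copy* edge allows equal labels.
- A *swap* edge allows the pairs $(a,\sigma(a))$, where $\sigma$ exchanges $1$ and $2$.
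- An $(A,A')$ *link* from $i$ to $j$ allows the pairs for which $x_i\in A$ if and only if $x_j\in A'$.

A link admits an edge marginal of zero cost exactly when $\mu_i(A)=\mu_j(A')$. Node potentials are zero, except that a *banned* label has potential $-1$. Ban all labels above $3$ at every node.

**Triangle chain.** Give each triangle two copy edges and one swap edge, and ban label $3$ everywhere. Put a $(\{1\},\{1,2\})$ link from each triangle to the next. Let $v_j$ be a node and $e_j$ a copy edge of the $j$th triangle. At zero cost, the three nodes of this triangle share a marginal that gives labels $1$ and $2$ the same mass $a_j$, and $a_j=2a_{j+1}$.

**Fan.** Name the path $u_1,v_1,\dots,u_t,v_t$ and the hub $z$. Make $e_j=u_jv_j$ a copy edge. Put a $(\{1\},\{1,3\})$ link from $z$ to $u_j$, a $(\{1\},\{2,3\})$ link from $z$ to $v_j$, and a $(\{1\},\{1,2\})$ link from $v_j$ to $u_{j+1}$. Ban labels $2$ and $3$ at $z$, and label $3$ at $u_1$. At zero cost, $u_j$ and $v_j$ give labels $1$ and $2$ the same mass $a_j$, and give label $3$ mass $\mu_z(1)-a_j$. Moreover $\mu_z(1)=a_1$ and $a_j=2a_{j+1}$.

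In both cases, taking $a_j=2^{-j}$ and putting the remaining mass on label $0$ gives a point $\bar\mu\in M_L$ of zero cost. Now also ban label $1$ at $v_t$, so that $\theta\cdot\bar\mu=-2^{-t}$.

The potentials are nonpositive and the all-zero assignment has value zero, so the LP value is zero. Any optimum has $a_t=0$, hence $a_j=0$ for all $j$, and so is the all-zero assignment.

For an optimal $f$, Eq. (2) applied to this assignment shows that it maximizes every term. Eq. (2) applied to $\bar\mu$ has left side $2^{-t}$, while $\bar\mu_{v_j}(1)=\bar\mu_{e_j}(1,1)=2^{-j}$. This gives Eq. (4). □

We can now state the main result. Recall from Lemma 2.2 that a sharp solution is optimal, and is node and edge locally decodable whenever the LP is tight and has a unique solution.

**Theorem 6.3.**

1. *A sharp solution can be found in $O(nk^3)$ operations on any graph with at most one cycle. It can be found in $O(|E|k^3)+\operatorname{poly}(r,k)$ operations on any connected graph with $r=|E|-n+1$.*
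2. *Fix $k$. On any class of graphs of bounded fork depth, a sharp solution can be found in $O(n)$ operations for all potentials. The same holds on any class of bounded treewidth if $k=2$ or the edge potentials are supermodular. For $B$-bit integer potentials, all numbers used have $O(B+\log n)$ bits.*
3. *Fix $k\ge4$. Every minor-closed class of unbounded fork depth contains arbitrarily large graphs, with $O(n)$ edges and potentials in $\{0,-1\}$, for which the LP is tight and has a unique solution, but every optimal node or edge locally decodable solution takes $\Omega(n^2)$ bits to write as fractions in binary.*

*In particular, let $k\ge4$, and let both the integer potentials and the machine words have $O(\log n)$ bits. On a minor-closed class, an optimal locally decodable solution can be output in linear time whenever one exists if and only if the class has bounded fork depth.*

*Proof.* The first claim combines Propositions 3.1, 3.2 and 5.2. The second follows from Proposition 4.4, using Proposition 5.4 and the treewidth bound $p+2$, or the two examples after Definition 4.1.

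For the third claim, Lemma 6.1 gives, for every $t\ge2$, a fan or a triangle chain of order $t$ in the class. It has at most $3t$ nodes and $O(t)$ edges. Use the potentials of Proposition 6.2. If $f$ is node locally decodable, the node differences in Eq. (4) are positive. If it is edge locally decodable, the edge differences are positive.

Two distinct fractions at distance at most $2^{j-t}$ have denominators whose product is at least $2^{t-j}$. So $f$ takes at least $\sum_j(t-j)=t(t-1)/2$ bits. The same count applies if the messages are written instead of $f$, since each difference is an integer plus an integer combination of the messages entering $v_j$, or of those on $e_j$.

For the last statement, the second claim gives linear time when the fork depth is bounded. Otherwise, by the third claim, writing the output takes $\Omega(n^2/\log n)$ steps. □

The hard instances have treewidth two, and their MAP assignments are easy to find. The cost comes from the pairwise certificate, whose decoding margins are exponentially small by Eq. (4).

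## 7 Conclusion

We have extended exact, locally decodable block updates from trees to cycles, and then to all graphs of bounded fork depth, while keeping linear running time. For four or more labels, no other minor-closed class allows this.

Several limitations remain. The constant in the second part of Theorem 6.3 is very large, so only the updates in the first part are candidates for practical use. The lower bound concerns the length of the output. It does not rule out a linear number of operations on arbitrarily long numbers, or a compressed representation of the solution. With three labels, our construction still works on triangle chains, but we have not settled the case of fans. Finally, our guarantees apply to a single block, and do not imply that repeated block updates reach a decodable solution on a larger graph.
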